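\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Yf}{Y^{\mathrm f}}
\newcommand{\Yfo}{Y^{\mathrm f,0}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[State-constrained controllability: corrections and short proofs]{State-constrained controllability of linear reaction-diffusion systems: corrected statements and short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lissy and Moreau stated two theorems on the controllability to trajectories of linear parabolic systems with nonnegative, or approximately nonnegative, state. We show that both are false as stated, and we give a short proof of corrected versions. The setting is theirs: Neumann conditions, diagonal diffusion, a quasipositive coupling matrix $A$, a Kalman condition and bounded nonnegative data. Let $s(A)$ be the largest real part of an eigenvalue of $A$. A smooth control reaches the target while keeping the state above $-\varepsilon e^{s(A)t}$, hence above $-\varepsilon$ if $s(A)\leqslant0$. The state can be kept nonnegative if $Av\geqslant s(A)v$ for some $v>0$ and no component of the data vanishes identically. Neither condition on $A$ can be weakened in a statement covering all geometries and control matrices. The proof repeats one rule, which is to null-control the truncated error. We also give an elementary proof that the minimal time under a lower bound on the state is positive when the data differ outside the closure of the control region.
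\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\Omega\subset\R^d$ is a bounded connected open set with smooth boundary and outward normal $\vec n$, and $\omega\subset\Omega$ is open and nonempty. For $T>0$ we write $\Omega_T=(0,T)\times\Omega$ and $\omega_T=(0,T)\times\omega$. Given $n\geqslant2$, $m\geqslant1$ and matrices $A,D\in\mathcal M_n(\R)$, $B\in\mathcal M_{n,m}(\R)$, with $D\xi\cdot\xi>0$ for all $\xi\neq0$, we study the control system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\partial_tY-D\Delta Y&=AY+BU\mathbf 1_\omega&&\text{in }\Omega_T,\\
\partial_{\vec n}Y&=0&&\text{on }(0,T)\times\partial\Omega,\\
Y(0)&=Y^0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The goal is to reach a given uncontrolled trajectory $\Yf$ while keeping a lower bound on $Y$.

Without the bound, controllability of such systems is governed by a Kalman rank condition \cite{ABDG}. For scalar equations, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} and Pighin and Zuazua \cite{PZ} obtained controllability under positivity constraints in large time, and showed that a waiting time is needed. The closest work to ours is that of Lissy and Moreau \cite{LM}, who state three theorems on System \eqref{sys}. The first two assume that $D$ is diagonal, that $A$ is quasipositive, that the Kalman condition holds and that the data are bounded and nonnegative.
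\begin{itemize}
\item \cite[Theorem 2.6]{LM}: the target can be reached with $Y\geqslant0$ if $D=I_n$, the eigenvalues of $A$ have nonnegative real part, and no component of the data vanishes identically.
\item \cite[Theorem 2.8]{LM}, the general result: for every $\varepsilon>0$, the target can be reached with $Y\geqslant-\varepsilon$.
\item \cite[Theorem 2.12]{LM}: under a constraint $Y\geqslant-M$, the minimal time is positive if the data differ outside $\omega$.
\end{itemize}

Our aim was a simpler proof of the general result. \emph{It cannot be proved at its stated strength, because the first two theorems are false}: one $2\times2$ system contradicts both (Proposition \ref{prop:counter}). We therefore prove corrected statements. Let $s(A)$ be the largest real part of an eigenvalue of $A$. The general result holds, with smooth compactly supported controls, under the extra assumption $s(A)\leqslant0$ (Theorem \ref{thm:main}). The first result holds, for any diagonal $D$, once its spectral assumption is replaced by the existence of $v>0$ with $Av\geqslant s(A)v$ (Theorem \ref{thm:exact}). Both conditions are necessary if all $\Omega$, $\omega$ and admissible $B$ are allowed (Proposition \ref{prop:sharp}). We prove the third result when the data differ outside $\overline\omega$ (Theorem \ref{thm:time}). This is its full statement whenever $\partial\omega$ has measure zero, and it can fail otherwise.

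The proofs in \cite{LM} build smooth controls by a Lebeau--Robbiano iteration, then use two different ``staircases'', and treat the minimal time by a Sturm--Liouville expansion. Here smooth controls come from a cut-off and a polynomial identity. The two staircases are replaced by one feedback rule, which terminates by a short lemma on nonnegative matrices. The minimal time follows by testing the equation against a bump function. We use no result of \cite{LM} or \cite{ABDG}. Apart from standard linear theory and the Perron--Frobenius theorem, our only input is the Carleman estimate for the scalar heat equation.

Several ideas are borrowed. Advancing by small local controls is the principle of the staircase method \cite{LTZ,PZ,LM}; see also \cite{CT}. Truncated feedbacks and the condition $s(A)\leqslant0$ are familiar from finite-dimensional systems with bounded inputs \cite{SSY}. Proposition \ref{prop:cost} is a version of \cite[Proposition 3.1]{LM}. We prove it by the fictitious control method, with the cut-off of \cite{GP}, the algebraic elimination of \cite{CL,LL} and the Kalman determinant of \cite{ABDG}. For a scalar equation with nonnegative boundary control, instability was identified as an obstruction in \cite[Section 4]{PZ}, and the waiting time was obtained from adjoint test functions in \cite[Section 5]{PZ}.

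Section \ref{sec:results} states the results. Section \ref{sec:proofs} proves those on controllability, Section \ref{sec:time} deals with the minimal time, and Section \ref{sec:open} lists some remaining questions.

\section{Main results}\label{sec:results}

For vectors of $\R^n$, inequalities, $\min$, $\max$, the absolute value $|\cdot|$ and the positive part $(\cdot)_+$ are taken componentwise. We set $\one=(1,\dots,1)$, and a scalar $c$ in a vector expression stands for $c\one$. Let $S(t)$ be the semigroup on $L^2(\Omega)^n$ generated by $L=D\Delta+A$ with Neumann conditions. The target is $\Yf(t)=S(t)\Yfo$. Controls belong to $L^2(\omega_T)^m$ and are extended by zero outside $\omega$.

\subsection{Results on state-constrained controllability}

Let $(\lambda_p)_{p\geqslant0}$ be the Neumann eigenvalues of $-\Delta$, and write $[A|B]=(B,AB,\dots,A^{n-1}B)$. The standing assumptions of \cite{LM} are
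\begin{gather}
D\text{ is diagonal},\qquad a_{ij}\geqslant0\text{ for }i\neq j\quad\text{($A$ is \emph{quasipositive})},\label{pos}\\
\operatorname{rank}\,[A-\lambda_pD\,|\,B]=n\quad\text{for all }p\geqslant0.\label{kalman}
\end{gather}

We start with the counterexample. It is the example of \cite[Remark 2.11]{LM}, with $I_2$ added to the coupling matrix.

\begin{proposition}[Counterexample]\label{prop:counter}
Let $\Omega$ and $\omega$ be arbitrary, and let
\[
D=I_2,\quad A=\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad Y^0=\begin{pmatrix}3\\1\end{pmatrix},\quad\Yfo=\begin{pmatrix}1\\1\end{pmatrix}.
\]
The assumptions of \cite[Theorems 2.6 and 2.8]{LM} hold, but no solution of \eqref{sys} with $Y\geqslant-1$ satisfies $Y(T)=\Yf(T)$, whatever $T>0$.
\end{proposition}

\begin{proof}
Condition \eqref{pos} is clear, the eigenvalues of $A$ are $1$ and $0$, and $\det[A-\lambda I_2|B]=-1$ for all $\lambda$. The target is $\Yf(t)=(2e^t-1,1)$. The first equation reads $\partial_ty_1-\Delta y_1=y_1+y_2$. If $y_2\geqslant-1$, the mean $\mu(t)$ of $y_1(t)$ over $\Omega$ satisfies $\mu'\geqslant\mu-1$ and $\mu(0)=3$. Hence $\mu(T)\geqslant2e^T+1>2e^T-1$.
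\end{proof}

\begin{remark}\label{rem:gap}
The proof of \cite[Theorem 2.8]{LM} replaces $A$ by $A-\lambda I_n$, where $A\xi\cdot\xi\leqslant\lambda\,\xi\cdot\xi$ for all $\xi$. Undoing this substitution turns the bound $-\varepsilon$ into $-\varepsilon e^{\lambda t}$. The proof of \cite[Theorem 2.6]{LM} rests on \cite[Lemma 3.3]{LM}, where a factor $e^{T_0A}$ acting on the initial states is omitted.
\end{remark}

Our main theorem is the corrected form of \cite[Theorem 2.8]{LM}.

\begin{theorem}[Approximate nonnegativity]\label{thm:main}
Assume \eqref{pos} and \eqref{kalman}. Let $Y^0,\Yfo\in L^\infty(\Omega)^n$ and $\varepsilon>0$. There are $T>0$ and $U\in C_0^\infty(\omega_T)^m$ such that the solution of \eqref{sys} satisfies $Y(T)=\Yf(T)$ and
\begin{equation}\label{lower}
Y(t)\geqslant S(t)\min(Y^0,\Yfo)-\varepsilon e^{s(A)t}\qquad\text{for all }t\in[0,T].
\end{equation}
In particular, if $Y^0,\Yfo\geqslant0$ and $s(A)\leqslant0$, then $Y\geqslant-\varepsilon$.
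\end{theorem}

Every $\lambda$ in Remark \ref{rem:gap} satisfies $\lambda\geqslant s(A)$, so \eqref{lower} contains the bound that the argument of \cite{LM} does give. When $s(A)=0$, the free trajectories may grow polynomially; the theorem covers this case too. It also implies a corrected form of \cite[Theorem 2.6]{LM}.

\begin{theorem}[Exact nonnegativity]\label{thm:exact}
Assume \eqref{pos}, \eqref{kalman} and
\begin{equation}\label{vector}
Av\geqslant s(A)v\quad\text{for some }v\in\R^n\text{ with }v>0.
\end{equation}
Let $Y^0,\Yfo\in L^\infty(\Omega)^n$ be nonnegative, with no component equal to zero almost everywhere. There are $T>0$ and $U\in C_0^\infty(\omega_T)^m$ such that the solution of \eqref{sys} satisfies $Y(T)=\Yf(T)$ and $Y(t)\geqslant0$ for all $t\in[0,T]$.
\end{theorem}

Condition \eqref{vector} holds for every irreducible quasipositive matrix, with $v$ its Perron vector. The next result shows that the conditions on $A$ in both theorems are optimal.

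\begin{proposition}[Sharpness]\label{prop:sharp}
Let $A$ be quasipositive and $D=I_n$.
\begin{enumerate}
\item Suppose that $s(A)>0$ and that $\Omega\setminus\overline\omega$ contains a closed ball of radius $(d+4)\sqrt{2/s(A)}$. Then, whatever $B$, no solution with $Y^0=\one$ and $Y\geqslant-1$ reaches the trajectory $\Yf=0$.
\item Suppose that \eqref{vector} fails. Then there is $B$ satisfying \eqref{kalman} such that, whatever $\Omega$ and $\omega$, no solution with $Y^0=2\one$ and $Y\geqslant0$ reaches the trajectory issued from $\Yfo=\one$.
\end{enumerate}
\end{proposition}

\subsection{Minimal time}

Here \eqref{pos} and \eqref{kalman} are not assumed. For $M\geqslant0$, let $\bar T\in[0,+\infty]$ be the infimum of the times $T>0$ for which some control gives $Y(T)=\Yf(T)$ and $Y\geqslant-M$ in $\Omega_T$.

\begin{theorem}\label{thm:time}
If $Y^0,\Yfo\in L^2(\Omega)^n$ differ on a subset of $\Omega\setminus\overline\omega$ of positive measure, then $\bar T>0$.
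\end{theorem}

In \cite[Theorem 2.12]{LM} the data are only required to differ on $\Omega\setminus\omega$, although the proof there starts from a ball outside $\omega$ on which they differ. The two hypotheses agree when $\partial\omega$ has measure zero. Remark \ref{rem:cantor} shows that the weaker one does not suffice in general.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:exact}}\label{sec:proofs}

We first record some standard facts. Assume \eqref{pos} and choose $c$ such that $A+cI_n$ has nonnegative entries. Every term of the Duhamel series for $e^{ct}S(t)$, seen as a perturbation of $e^{tD\Delta}$ by $A+cI_n$, is a positive operator. Moreover $S(t)$ acts on constant vectors as $e^{tA}$. Hence
\begin{equation}\label{compare}
F\geqslant0\ \Longrightarrow\ S(t)F\geqslant e^{-ct}e^{tD\Delta}F\geqslant0,
\qquad
|F|\leqslant w\in\R^n\ \Longrightarrow\ |S(t)F|\leqslant e^{tA}w.
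\end{equation}

By the Perron--Frobenius theorem \cite{BP}, $s(A)$ is an eigenvalue of any quasipositive matrix $A$, with nonnegative left and right eigenvectors. If all the entries of $A$ are nonnegative, it is the spectral radius.

Finally, for $\sigma\in\R$, the substitution $(Y,U)\mapsto e^{-\sigma t}(Y,U)$ replaces $A$ by $A-\sigma I_n$. It preserves \eqref{pos}, \eqref{kalman}, \eqref{vector}, the sign of $Y$ and the inequality \eqref{lower}.

\subsection{Smooth null controls}

We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, in the following form \cite[Theorem 1]{FGGP}. Let $\omega_0\Subset\Omega$ be a ball. There is a positive $\beta\in C(\overline\Omega)$, depending only on $\Omega$ and $\omega_0$, with the following property. For all $\nu,\tau>0$ there is $C$ such that, for all large $\sigma$ and with $\gamma=\sigma/(t(\tau-t))$,
\begin{equation}\label{carleman}
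\iint_{\Omega_\tau}\gamma^3e^{-\beta\gamma}\varphi^2\leqslant C\iint_{\Omega_\tau}e^{-\beta\gamma}f^2+C\iint_{(0,\tau)\times\omega_0}\gamma^3e^{-\beta\gamma}\varphi^2
\end{equation}
whenever $\partial_t\varphi+\nu\Delta\varphi=f\in L^2(\Omega_\tau)$, $\partial_{\vec n}\varphi=0$ and $\varphi(\tau)\in L^2(\Omega)$. (The reference has $\nu=1$. Rescaling time gives every $\nu$, with the same $\beta$.)

\begin{proposition}\label{prop:cost}
Assume \eqref{pos} and \eqref{kalman}, and let $\tau>0$. There is $C$ such that, for every $F\in L^2(\Omega)^n$, some $U_F\in C_0^\infty(\omega_\tau)^m$ satisfies
\begin{equation}\label{cost}
\int_0^\tau S(\tau-r)BU_F(r)\dd r=-S(\tau)F,\qquad
\sup_{0\leqslant t\leqslant\tau}\Big\|\int_0^tS(t-r)BU_F(r)\dd r\Big\|_{L^\infty}\leqslant C\|F\|_{L^2}.
\end{equation}
\end{proposition}

\begin{proof}
Write $\Phi G=\int_0^\tau S(\tau-r)G(r)\dd r$.

\emph{Step 1: one control in each equation.} Fix a ball $\omega_0\Subset\omega$. Apply \eqref{carleman} to each component of a solution of $\partial_t\varphi+D\Delta\varphi=-A^*\varphi$, and add. For large $\sigma$ the coupling terms are absorbed by the left side. Since $\|\varphi(0)\|_{L^2}\leqslant C\|\varphi(t)\|_{L^2}$, we get $\|\varphi(0)\|_{L^2}\leqslant C\|\varphi\|_{L^2((0,\tau)\times\omega_0)}$. By duality, the system with $B=I_n$ is null controllable from $\omega_0$ in any time, with an $L^2$ control depending linearly and continuously on the datum.

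Use such a control during $(\tau/3,2\tau/3)$. We obtain a trajectory $X$ equal to $S(t)F$ for $t\leqslant\tau/3$ and to $0$ for $t\geqslant2\tau/3$, with $(\partial_t-L)X=0$ outside $\overline{\omega_0}$. Take $\zeta\in C_0^\infty(\omega)$ equal to $1$ near $\overline{\omega_0}$, and a smooth $\theta(t)$ equal to $1$ for $t\leqslant\tau/3$ and to $0$ for $t\geqslant2\tau/3$. Set
\[
\widehat X=(1-\zeta)X+\zeta\theta\,S(t)F,\qquad G_F=(\partial_t-L)\widehat X.
\]
By interior parabolic regularity, $\widehat X$ is smooth in $\Omega_\tau$. Also $G_F$ vanishes outside $[\tau/3,2\tau/3]\times\operatorname{supp}\zeta$, so $G_F\in C_0^\infty(\omega_\tau)^n$. Since $\widehat X$ satisfies the Neumann condition and goes from $F$ to $0$, we have $\Phi G_F=-S(\tau)F$.

\emph{Step 2: reduction to $B$.} Let $K(\lambda)=[A-\lambda D|B]$ and $q=\det(KK^*)$. The polynomial $q$ is positive at every $\lambda_p$ by \eqref{kalman}, and $\lambda_p\to\infty$. So $\inf_pq(\lambda_p)>0$, and $q(-\Delta)^{-1}$ is bounded on $L^2(\Omega)$. Splitting $K^*\operatorname{adj}(KK^*)$ into $m\times n$ blocks $Q_j$, we get the polynomial identity
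\[
\sum_{j=0}^{n-1}(A-\lambda D)^jB\,Q_j(\lambda)=q(\lambda)I_n.
\]
Put $F'=q(-\Delta)^{-1}F$ and
\[
U_F=\sum_{j=0}^{n-1}\partial_t^{\,j}\,Q_j(-\Delta)G_{F'}\in C_0^\infty(\omega_\tau)^m.
\]
Integration by parts in time gives $\Phi(\partial_tH)=\Phi(LH)$ for $H\in C_0^\infty(\omega_\tau)^n$. As $\Delta$ commutes with $S(t)$,
\[
\Phi(BU_F)=\Phi\Big(\sum_jL^jB\,Q_j(-\Delta)G_{F'}\Big)=q(-\Delta)\Phi G_{F'}=-S(\tau)F.
\]
The map $F\mapsto U_F$ is linear, continuous from $L^2$ to distributions, and takes values in $L^\infty$. By the closed graph theorem, $\|U_F\|_{L^\infty}\leqslant C\|F\|_{L^2}$. The bound in \eqref{cost} now follows from \eqref{compare}.
\end{proof}

\subsection{Controlling the truncated error}

The following lemma makes the construction stop.

\begin{lemma}\label{lem:stop}
Let $P\in\mathcal M_n(\R)$ have nonnegative entries and spectral radius at most $1$, and let $\delta>0$. If the vectors $w_k\geqslant0$ satisfy $w_{k+1}\leqslant(Pw_k-\delta)_+$ for all $k$, then $w_k=0$ for large $k$.
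\end{lemma}

\begin{proof}
Let $I$ be the set of indices $i$ such that $(w_k)_i>0$ for infinitely many $k$. For large $k$, the vector $w_k$ is supported in $I$. Suppose $I\neq\emptyset$. The principal submatrix $P_I$ has spectral radius at most $1$, because $0\leqslant(P_I)^k\leqslant(P^k)_I$. Let $\ell\geqslant0$ be a left Perron vector of $P_I$, extended by zero, and pick $i\in I$ with $\ell_i>0$. For large $k$,
\[
\ell\cdot w_{k+1}\leqslant\ell\cdot Pw_k\leqslant\ell\cdot w_k,
\]
and the first inequality improves by $\delta\ell_i$ whenever $(w_{k+1})_i>0$. This happens infinitely often, which contradicts $\ell\cdot w_k\geqslant0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $A$ by $A-s(A)I_n$, we may assume $s(A)=0$. Then $P=e^A$ has nonnegative entries and spectral radius $1$. Take $\tau=1$ in Proposition \ref{prop:cost}, and choose $\delta>0$ such that $C\|F\|_{L^2}\leqslant\varepsilon$ whenever $|F|\leqslant\delta$.

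At each integer time $k\geqslant0$, define the error and its pointwise truncation,
\[
E_k=Y(k)-\Yf(k),\qquad F_k=\max\big(-\delta,\min(\delta,E_k)\big),
\]
and apply the control $U_{F_k}(t-k)$ on $(k,k+1)$. By \eqref{cost},
\begin{equation}\label{step}
Y(k+1)=S(1)\big(Y(k)-F_k\big),\qquad Y(k+t)\geqslant S(t)Y(k)-\varepsilon\quad(0\leqslant t\leqslant1).
\end{equation}

\emph{The constraint holds.} Let $Z(t)=S(t)\min(Y^0,\Yfo)$, so that $\Yf\geqslant Z$ and $Y(0)\geqslant Z(0)$. At each point, each component of $Y(k)-F_k$ lies between those of $Y(k)$ and $\Yf(k)$. Hence $Y(k)\geqslant Z(k)$ implies $Y(k)-F_k\geqslant Z(k)$, and then $Y(k+1)\geqslant Z(k+1)$. By induction and \eqref{step}, $Y\geqslant Z-\varepsilon$ at all times.

\emph{The target is reached.} We have $E_{k+1}=S(1)(E_k-F_k)$ and $|E_k-F_k|=(|E_k|-\delta)_+$. Let $w_k\in\R^n$ be the vector of the $L^\infty$ norms of the components of $E_k-F_k$. By \eqref{compare}, $|E_{k+1}|\leqslant Pw_k$, so $w_{k+1}\leqslant(Pw_k-\delta)_+$. Lemma \ref{lem:stop} gives $k$ with $w_k=0$, and then $E_{k+1}=0$. Take $T=k+1$. The control is a finite sum of elements of $C_0^\infty(\omega_T)^m$.
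\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Again we may assume $s(A)=0$. Then $Av\geqslant0$, so $\frac{\mathrm d}{\mathrm dt}e^{tA}v=e^{tA}Av\geqslant0$ and $S(t)v\geqslant v$. Use no control on $[0,1]$. At any positive time, the Neumann heat kernel of $\Omega$ is bounded below by a positive constant. By \eqref{compare}, there is therefore $\eta>0$ such that $Y(1)\geqslant\eta v$ and $\Yf(1)\geqslant\eta v$. Apply Theorem \ref{thm:main} from time $1$, with $\varepsilon=\eta\min_iv_i$. The resulting state satisfies $Y\geqslant\eta v-\varepsilon\geqslant0$.
\end{proof}

\subsection{Sharpness}

This subsection is not needed for the two theorems above. Given a ball $\mathcal O$ with center $x_0$ and radius $r$, set $h=(1-|x-x_0|^2/r^2)_+$ and $\phi=h^3\in C^2(\R^d)$. Then $r^2\Delta\phi=24h-6(d+4)h^2$. The polynomial $24-6(d+4)h+(d+4)^2h^2$ is positive, so
\begin{equation}\label{bump}
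\Delta\phi\geqslant-\kappa\phi,\qquad\kappa=(d+4)^2/r^2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(1) Write $s=s(A)$. Take $\phi$ for the given ball, so that $\kappa=s/2$, and normalize it to have integral $1$. Let $\ell\geqslant0$ satisfy $A^*\ell=s\ell$ and $\ell\cdot\one=1$. The function $z=\ell\cdot Y+1$ is nonnegative and solves $\partial_tz-\Delta z=s(z-1)$ outside $\overline\omega$. By \eqref{bump}, $\mu=\int z\phi$ satisfies $\mu'\geqslant\frac s2(\mu-2)$. Since $\mu(0)=2$, we get $\mu\geqslant2$, whereas $Y(T)=0$ would give $\mu(T)=1$.

(2) We may assume $s(A)=0$. Choose $v$ of maximal support in the convex cone $\mathcal C=\{u\geqslant0:Au\geqslant0\}$, and let $I=\{i:v_i=0\}$. Every element of $\mathcal C$ vanishes on $I$, and $I\neq\emptyset$ because \eqref{vector} fails. For large $c$ we have $(A+cI_n)v\in\mathcal C$, which forces $a_{ij}=0$ for $i\in I$ and $j\notin I$.

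Let $\alpha=s(A_I)$, and extend by zero a right and a left Perron vector $u$, $\ell_1$ of $A_I$. Then $Au\geqslant\alpha u$ and $u\notin\mathcal C$, so $\alpha<0$. Also $A^*\ell_1=\alpha\ell_1$. Let $\ell_0\geqslant0$ be a left Perron vector of $A$, so that $A^*\ell_0=0$. Normalize $\ell_0\cdot\one=2$ and $\ell_1\cdot\one=1$, and set $\ell=\ell_0-\ell_1$.

Take $B$ with range $\ell^\perp$. As $\ell$ is not an eigenvector of $A^*$, this hyperplane is not invariant under $A$, and \eqref{kalman} follows. Since $B^*\ell=0$ and $A^*\ell=-\alpha\ell_1\geqslant0$, the mean of $\ell\cdot Y$ is nondecreasing along any nonnegative solution. It starts at $2$, while $\ell\cdot\Yf(t)=2-e^{\alpha t}<2$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{sec:time}

The lower bound on the state gives a local $L^1$ bound that does not depend on the control. This bound limits the speed of the state away from $\omega$.

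\begin{proof}
Choose a ball $\mathcal O\Subset\Omega\setminus\overline\omega$ on which $Y^0\neq\Yfo$, and take $\phi$, $\kappa$ as in \eqref{bump}. Then
\[
\psi:=\Delta\phi+(2\kappa+1)\phi\geqslant|\Delta\phi|+\phi.
\]
Let $T\leqslant1$, and let $Y\geqslant-M$ be a solution with $Y(T)=\Yf(T)$. Below, constants depend neither on $T$ nor on the control. For $\Psi\in C^2(\Omega)^n$ vanishing outside $\mathcal O$,
\begin{equation}\label{weak}
\int_\Omega(Y(t)-Y^0)\cdot\Psi=\int_0^t\!\!\int_\Omega Y\cdot(D^*\Delta\Psi+A^*\Psi).
\end{equation}
Set $\rho=\sum_i|y_i|$. The constraint gives $\rho\leqslant\one\cdot Y+2nM$. Consider the finite quantities
\[
N=\sup_{0\leqslant t\leqslant T}\int_\Omega\rho(t)\phi,\qquad J=\iint_{\Omega_T}\rho\,\psi.
\]
Taking $\Psi=\phi\one$ in \eqref{weak} gives $N\leqslant C+CJ$. Next take $t=T$ and $\Psi=\phi\xi$, where $D^*\xi=\one$. The left side of \eqref{weak} is then bounded, because $Y(T)=\Yf(T)$. Hence $\iint_{\Omega_T}(\one\cdot Y)\Delta\phi\leqslant C+CTN$, and
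\[
J\leqslant\iint_{\Omega_T}(\one\cdot Y+2nM)\psi\leqslant C+CTN.
\]
Together these give $N\leqslant C+CTN$, so $N$ is bounded for small $T$.

Now let $\Psi\in C_0^\infty(\mathcal O)^n$. Since $\phi$ has a positive lower bound on the support of $\Psi$, \eqref{weak} yields, for small $T$,
\[
\Big|\int_\Omega(\Yf(T)-Y^0)\cdot\Psi\Big|\leqslant C_\Psi T.
\]
If $\bar T=0$, we may let $T\to0$ along admissible times. This gives $\Yfo=Y^0$ on $\mathcal O$, a contradiction.
\end{proof}

\begin{remark}\label{rem:cantor}
One cannot replace $\overline\omega$ by $\omega$ in Theorem \ref{thm:time}. Let $\Omega=(0,2)$ and $\omega=(0,1)\setminus K$, where $K\subset(0,1)$ is compact, nowhere dense and of positive measure. Take $D=B=I_n$, $A=0$, $Y^0=\mathbf 1_K\one$, $\Yf=0$ and $M>0$. The assumptions of \cite[Theorem 2.12]{LM} hold.

Fix $\tau>0$. The feedback $U=-jY$ produces solutions $Y_j\geqslant0$ that decrease with $j$. By the energy identity, they are bounded in $L^2(0,\tau;H^1(\Omega)^n)$ and tend to $0$ in $L^2(\omega_\tau)^n$. Their limit is continuous in $x$ for almost every $t$, so it vanishes for $x\in[0,1]$. On $(1,2)$ it solves the heat equation with zero initial and boundary data, so it vanishes there too. As $\|Y_j(t)\|_{L^2}$ is nonincreasing in $t$, it follows that $\|Y_j(\tau)\|_{L^2}\to0$. For large $j$, Proposition \ref{prop:cost} then steers $Y_j(\tau)$ to $0$ in a further time $\tau$, with $Y\geqslant-M$. Thus $\bar T\leqslant2\tau$ for every $\tau$, that is, $\bar T=0$.
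\end{remark}

\section{Discussion and open problems}\label{sec:open}

The conditions $s(A)\leqslant0$ and \eqref{vector} are optimal among conditions on $A$ alone. We leave three questions open.

\medskip
\textbf{Unstable coupling in a fixed geometry.} When $s(A)>0$, the bound $Y\geqslant-\varepsilon$ can fail because of the control matrix (Proposition \ref{prop:counter}) or because the uncontrolled region is large (Proposition \ref{prop:sharp}). We have no criterion for given $A$, $B$, $D$, $\Omega$ and $\omega$.

\medskip
\textbf{Exact nonnegativity for a given control matrix.} When \eqref{vector} fails, Proposition \ref{prop:sharp} provides one matrix $B$ for which exact nonnegativity is impossible. It does not describe all such matrices.

\medskip
\textbf{Nonlinear systems.} The truncation rule makes sense for semilinear cooperative systems. Extending the proof would require local controls with a cost that is uniform in time, and a substitute for Lemma \ref{lem:stop}.

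\end{document}
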